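# How Much Memory Temporal Correlations Can Replace in Linear Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A correlated input carries part of its own past, so a linear recurrent neural network (LRNN) reading it may need to store less. Recent work found one task for which the right correlation removes the need for memory altogether. We ask how far this goes. We fix the correlations between the target and the past inputs, and minimize over all stationary inputs the width needed to realize the optimal filter. We obtain three answers. (1) Four hidden dimensions suffice for every scalar task with a mild decay condition, however far back the task reaches. Three do not, and with real eigenvalues no fixed width does. (2) The saving has an exchange rate. If a share δ of the input variance is white, a delay of K steps needs width Θ(1 + K√δ) under the most favorable correlation. Below that width we determine the best relative error up to constants. (3) The saving does not extend across task directions. When two directions share one input covariance, almost every task needs a width proportional to its horizon.

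## Introduction

Theories of learning in LRNNs describe a task by its *demand*, the correlation of the target with the input at each lag (Proca et al. 2025). For white inputs the demand is also the optimal filter, so it fixes the width of the network. A demand that ends at lag $K$ needs $K+1$ hidden dimensions.

Fokam, Akpevwoghene, and Dawson (2026) hold the demand fixed and let the input be correlated. For a geometric demand at rate $\lambda$ and an AR(1) input at rate $\rho$, they find that the optimal network usually needs one more dimension, and they suggest that raising the width is the general effect of correlation. The exception is $\rho=\lambda$, where the optimal network has no memory at all.

That exception could be a coincidence between two geometric sequences. Most demands are not autocovariances, so they cannot be cancelled this way. The natural question is how much of a task's memory is *irreducible*: how many hidden dimensions remain necessary when the input covariance is as favorable as possible?

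One might expect the answer to grow with the complexity of the task. It does not. The irreducible width never exceeds four, so the demand alone says almost nothing about the size of the optimal network.

**Our contributions.**

1. We construct, for every scalar task, an input under which a stable network of width four is exactly optimal. We prove that four cannot be lowered (Theorem 1).
2. We determine the trade-off between width, error and the white share of the input for a pure delay, up to absolute constants (Theorem 2).
3. We show that one covariance cannot give a bounded width to two generic task directions (Theorem 3).

## Mathematical Setup

### The Task

Until Theorem 3 we work along one task direction. The input $x_t$ and the target are real, centered and jointly stationary. The demand $s_k$ is the covariance of the target at time $t$ with $x_{t-k}$, for $k\ge0$. This is the long-window limit of Fokam et al., indexed by lag. The demand may take either sign. It has *horizon* $K$ if $s_k=0$ for $k>K$, and we then write $m=K+1$.

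**Assumption 1 (decaying demand):** $s\ne0$ and $\sum_k(k+1)^2|s_k|<\infty$.

Let $C_{jk}=\mathbb E[x_jx_k]$. The *floor* of the input is the largest $\delta$ with $C\succeq\delta I$.

**Assumption 2 (stationary input):** The input has unit variance and a positive floor.

We write $z=e^{i\theta}$ on the unit circle and $\int$ for the average over $\theta$. If the input has spectral density $S$, its floor is the essential infimum of $S$. Every positive, even, continuous $S$ with $\int S=1$ is the density of a Gaussian input.

Varying $C$ at fixed $s$ has a concrete meaning. Let $\xi$ be white with variance $\delta$, let the target be $\delta^{-1}\sum_ks_k\xi_{t-k}$, and let $x$ be $\xi$ plus an independent stationary background of variance $1-\delta$. The demand is $s$ for every background, and every covariance with floor at least $\delta$ arises this way.

### The Architecture

A network of width $n$ has real weights, with $W_h\in\mathbb R^{n\times n}$, and outputs
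$$\hat y_t=\sum_{k\ge0}w_kx_{t-k},\qquad w_k=W_yW_h^kW_x .$$

**Assumption 3 (stable recurrence):** All eigenvalues of $W_h$ have modulus below one.

The *filter* of the network is $W(z)=\sum_kw_kz^k$. By standard realization theory, the filters of width $n$ are exactly the real rational functions $P/Q$ with $\deg P<n$, $\deg Q\le n$ and no zero of $Q$ in $|z|\le1$. One may take $Q(z)=\det(I-zW_h)$.

### The Objective Function

Let $y_t$ be the orthogonal projection of the target on the closed span of $x_t,x_{t-1},\dots$. It is the output of the Wiener filter, and $\mathbb E[y_tx_{t-k}]=s_k$ for $k\ge0$. Set
$$V=\mathbb E[y_t^2],\qquad E=\mathbb E[(\hat y_t-y_t)^2].$$
Here $V$ is the explainable variance, $E$ is the squared error in excess of the Wiener filter's, and $E/V$ is the *relative error*. The network *solves* the task if $E=0$, equivalently if $Cw=s$. Changing the input also changes the best attainable accuracy. Our question is how wide a network must be to attain it.

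## Findings

The usual calculation fixes the input and solves $Cw=s$ for the filter. We fix the filter and solve for the input. Define
$$r_j=\sum_{k\ge0}w_ks_{k+j}\quad(j\ge0),\qquad R(z)=\sum_{j\in\mathbb Z}r_{|j|}z^j. \tag{1}$$
Neither quantity involves $C$.

**Lemma 1 (the output spectrum).**

1. *If a network solves the task under some input, then $R$ is the spectral density of its output. In particular $R\ge0$.*
2. *If $W$ has no zero in $|z|\le1$ and $R>0$ on the circle, then $gW$ solves the task under the input with density $R/(g|W|^2)$, where $g=\int R/|W|^2$.*

For example, $s_k=\lambda^k$ and $W=1$ give the AR(1) density with $\rho=\lambda$, which is the exception found by Fokam et al. All proofs are in Appendices A through E.

### Correlation Reduces Every Task to Four Hidden Dimensions

By Lemma 1, it is enough to find a narrow zero-free filter that makes $R$ positive. This asks a few parameters to satisfy one inequality at every frequency.

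**Theorem 1 (the irreducible width).** *Under Assumptions 1–3:*

1. *Every task is solved, under some input with a positive continuous density, by a network of width four with filter*
$$W(z)=\frac{g}{(1-2\beta\cos\omega\,z+\beta^2z^2)^2},\qquad 0<\beta<1 .$$
*If the task has horizon $K$, the floor can be taken to be at least $(2m)^{-53}$.*
2. *For all large $L$, the demand with $\sum_ks_kz^k=z^L(1-z^2)^4$ is not solved at width three under any input.*
3. *For each $n$ and all large $L$, the demand $z^L(1-z^2)^n$ is not solved under any input by a network of width $n$ with real eigenvalues.*
4. *Every nonnegative demand is solved at width two under some input, and some need two. Width one suffices if the demand is nonincreasing and $s_0>s_1$.*

The construction is geometric. Encode the demand as the curve $\phi(u)=\sum_ks_kT_{k+2}(u)$ on $[-1,1]$, where $T_j$ is the Chebyshev polynomial. At $\beta=1$, the function $R$ is proportional to the gap between this curve and its tangent at $\cos\omega$, divided by $(u-\cos\omega)^2$. So $R$ has one sign when that tangent supports the whole curve. A supporting tangent always exists, and the network resonates at its point of contact.

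Part 3 shows that the resonance is needed. The real "memory dials" of Fokam et al. handle all nonnegative demands, but no fixed number of them handles all signed ones.

The constructions carry over to a window of length $T$ up to an edge term. Truncation leaves an excess error of at most $\|S\|_\infty\sum_{k\ge T}w_k^2$, which decays geometrically.

### Correlation Replaces Width at a Square-Root Rate

The floor in Theorem 1 is polynomially small in the horizon, with a crude exponent. Some polynomial loss is unavoidable, and for a pure delay we can determine it.

Let $s_K=1$ and $s_k=0$ otherwise. In the model of the Setup, the task is to recover the white component of the input $K$ steps late. Let $\varepsilon(n,K,\delta)$ be the infimum of $E/V$ over all networks of width $n$ and all inputs with floor at least $\delta\in(0,1]$.

**Theorem 2 (the exchange rate).** *There is an absolute constant $\Gamma$ such that the following hold for the delay task.*

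1. *For every input with floor at least $\delta$ and every network of width $n$,*
$$E\ \ge\ \frac1{16}\Big(1-\frac{2n}{m\sqrt\delta}\Big)_+^2 . \tag{2}$$
*In particular, solving the task requires $n\ge\frac12m\sqrt\delta$.*
2. *If $n\ge\max\{3,\Gamma m\sqrt\delta\}$, a network of width $n$ solves the task under some input with floor at least $\delta$.*
3. *If $3\le n\le\frac14m\sqrt\delta$, then*
$$\frac1{65}\min\Big\{1,\frac{m\delta}n\Big\}\ \le\ \varepsilon(n,K,\delta)\ \le\ \Gamma\min\Big\{1,\frac{m\delta}n\Big\}.$$

There are therefore two thresholds. Up to width $m\delta$, a constant share of the explainable variance is lost under every input. Beyond it, the best relative error falls like $1/n$. At a width of order $m\sqrt\delta$ the error has reached order $\sqrt\delta$, and a further constant factor in width makes it exactly zero.

The lower bound comes from a conflict between two properties of the output. Its covariance matrix agrees on one triangle with a matrix of rank $n$, which makes the output predictable from its own past. Yet each optimal output must correlate with an input sample that the preceding $K$ outputs are uncorrelated with, which makes it unpredictable.

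### One Correlation Cannot Serve Two Task Directions

Now take $N$ task directions, with mutually uncorrelated input channels and diagonal demands $s^{(1)},\dots,s^{(N)}$. If each channel may have its own covariance, Theorem 1 gives width $4N$. Fokam et al. assume that all channels share one covariance, and then the answer changes.

**Theorem 3 (a shared covariance).** *For Lebesgue-almost every $N$-tuple of demands of horizon $K$, every stable network that solves the task under any shared covariance has width*
$$n\ \ge\ \tfrac12(N-1)m .$$
*The weight matrices need not be aligned with the task directions.*

White input needs width at most $Nm$. For two or more generic directions, a shared correlation therefore saves at most a factor of four.

## Related Work

**Learning dynamics of linear networks.** The description of a task by input–output correlations comes from Saxe, McClelland, and Ganguli (2014), and was extended to LRNNs by Proca et al. (2025). The closest work is Fokam et al. (2026). They compute the width that a geometric demand needs under several given covariances. We take from them the idea of varying the covariance at fixed demand. We have not found earlier work that minimizes the width over covariances.

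**Width and long memory.** François, Orvieto, and Bach (2025) study the target $x_{t-K}$. They prove an error of at least $1-n/(K+1)$ for white input, and a related bound for AR(1) input. Their task agrees with our delay task for white input. For correlated input their optimal filter remains a shift, whereas ours depends on $C$. Step 1 of Appendix D is their white-input bound rescaled by the floor. By itself it gives only $n\ge m\delta$ for solving the task, while (2) gives the correct order $m\sqrt\delta$. Li et al. (2022) and Song (2026) bound the width needed to approximate a given slowly decaying filter. Marzen (2017) and Gonon, Grigoryeva, and Ortega (2020) study memory capacity under a given correlated input.

**Optimal estimation and its inverse.** Lemma 1 is the orthogonality principle of Wiener filtering (Kailath, Sayed, and Hassibi 2000) read backwards, in the spirit of inverse optimal control (Kalman 1964). The delay task is a fixed-lag smoothing problem, whose standard solution adds a state for each step of lag (Anderson and Moore 1979).

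**Tools.** Identity (A.1) underlies the classical convexity criterion for positive definite sequences (Pólya 1949). Touching a graph with a parabola is a standard device of convex analysis. The triangular matrix in Appendix D adapts the energy argument for the LMS algorithm (Hassibi, Sayed, and Kailath 1996). Its use is analogous to estimates for Volterra operators with finite-rank imaginary part (Gohberg and Krein 1970).

## Conclusion

Input correlation can replace all but four of the hidden dimensions that a scalar task needs, and four is sharp. For a delay, the width that remains at a given floor is of the order of the delay times the square root of that floor. The saving is available to only one generic direction at a time.

These results concern representation, with an input matched to the task. We do not prove that gradient flow from small weights finds these networks, and the lower bounds are for stable networks on an unbounded window. The sharp exchange rate for the worst demand of horizon $K$ remains open.

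## A. The Output Spectrum

This appendix proves Lemma 1 and records two tools.

**Step 1: A solution has output spectrum $R$.** If $Cw=s$, then $\mathbb E[\hat y_tx_{t-k}]=s_k$ for $k\ge0$. Hence, for $j\ge0$,
$$\mathbb E[\hat y_t\hat y_{t-j}]=\sum_kw_ks_{k+j}=r_j.$$
The sequence $r$ is summable, so the output has density $R$.

**Step 2: A positive $R$ gives an input.** Let $C$ have density $S=R/|W|^2$, and put $f=Cw-s$. The entry $(Cw)_k$ is the $k$th Fourier coefficient of $SW$, so $f$ is bounded. For $j\ge0$,
$$\sum_kw_kf_{k+j}=\int S|W|^2z^{-j}-r_j=0 .$$
The Taylor coefficients $v_i$ of $1/W$ are summable. Thus $f_j=\sum_iv_i\sum_kw_kf_{k+i+j}=0$. Replacing $(S,W)$ by $(S/g,gW)$ normalizes the variance and proves Lemma 1.

**Step 3: Poles on the circle can be damped.** Let $W^\circ$ be rational with no zero or pole in $|z|<1$ and with coefficients $O(k+1)$. Suppose that (1) gives $R^\circ>0$ on the circle. By Assumption 1,
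$$\sum_{j,k\ge0}|w^\circ_k||s_{k+j}|<\infty .$$
By dominated convergence, the function $R$ belonging to $W^\circ(\beta z)$ tends uniformly to $R^\circ$ as $\beta\uparrow1$. Lemma 1 therefore applies to $W^\circ(\beta z)$ for $\beta<1$ close to one.

**Step 4: Convexity gives positivity.** Write $(1-z)^2W(z)=\sum_ke_kz^k$. For $j\ge1$, equation (1) gives
$$d_j:=r_{j-1}-2r_j+r_{j+1}=\sum_ke_ks_{k+j-1}.$$
The function $|1-z|^2R$ has coefficient $-d_j$ at $z^{\pm j}$ and vanishes at $z=1$. It therefore equals $\sum_jd_j|1-z^j|^2$. For $z\neq1$,
$$R=\sum_{j\ge1}d_j\Phi_j,\qquad \Phi_j=|1+z+\dots+z^{j-1}|^2. \tag{A.1}$$

## B. Four Dimensions Suffice

This appendix proves parts 1 and 4 of Theorem 1.

**Step 1: Some tangent supports the demand curve with a margin.** Let $\phi(u)=\sum_ks_kT_{k+2}(u)$. Since $|T_j'|\le j^2$ on $[-1,1]$, Assumption 1 makes $\phi$ continuously differentiable. Let $\psi$ be $\phi$ minus the affine function that agrees with it at $\pm1$, and put $M=\max|\psi|$.

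Subtracting an affine function changes only the coefficients of $T_0$ and $T_1$. Parseval's identity therefore gives $M^2\ge\frac12\|s\|_2^2>0$. After changing the sign of $s$ and of the readout if necessary, we have $\min\psi=-M$.

The function $\psi(u)+\frac M2(1-u^2)$ vanishes at $\pm1$ and is negative somewhere. It attains its minimum at an interior point $u_0=\cos\omega$, where its derivative is zero. Consequently, for all $u\in[-1,1]$,
$$\phi(u)-\phi(u_0)-\phi'(u_0)(u-u_0)\ \ge\ \tfrac M2(u-u_0)^2. \tag{B.1}$$

**Step 2: A double resonance measures the gap to that tangent.** Let $Q(z)=(1-2u_0z+z^2)^2$ and $W^\circ=1/Q$. The two double poles are distinct, so $w^\circ_k=O(k+1)$ and $R^\circ$ is continuous. With $u=\cos\theta$,
$$z^2Q(1/z)=4(u-u_0)^2 .$$
For $j\ge2$, the coefficient of $z^j$ in $z^2Q(1/z)R^\circ$ is $\sum_{i=0}^4Q_ir^\circ_{j-2+i}$. This equals $s_{j-2}$, because $QW^\circ=1$.

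The function $2\phi(\cos\theta)$ has the same coefficients for $j\ge2$, and both functions are even. Hence $2(u-u_0)^2R^\circ-\phi(u)$ is affine in $u$. Since $R^\circ$ is bounded, this affine function must be minus the tangent at $u_0$:
$$2(u-u_0)^2R^\circ=\phi(u)-\phi(u_0)-\phi'(u_0)(u-u_0).$$
By (B.1) and continuity, $R^\circ\ge M/4$. Step 3 of Appendix A now gives the network of width four.

**Step 3: The floor is polynomial in the horizon.** Suppose the horizon is $K$. Then $\|s\|_1\le2mM$, and $|w_k^\circ|\le\binom{k+3}3\le m^3$ for $k\le K$. For $W(z)=W^\circ(\beta z)$, the bound $1-\beta^k\le m(1-\beta)$ gives
$$|R-R^\circ|\le4Mm^6(1-\beta),\qquad |R|\le4Mm^5 .$$
Take $1-\beta=1/(32m^6)$, so that $R\ge M/8$. On the circle, $(1-\beta)^8\le|W|^{-2}\le2^8$. The floor is at least the ratio of the minimum of $R/|W|^2$ to its maximum. That ratio is at least
$$\frac{(32m^6)^{-8}}{32m^5\cdot2^8}=(2m)^{-53}.$$

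**Step 4: Nonnegative demands need fewer dimensions.** For $s\ge0$, take $W^\circ=(1+z/2)/(1-z)^2$. Then $d_j=s_{j-1}+s_j/2\ge0$ in (A.1).

If $s_0>0$, then $R^\circ\ge s_0$. If $s_k>0$ for some $k\ge1$, then $R^\circ\ge s_k(\Phi_{k+1}+\Phi_k/2)$. This is positive because $\Phi_k$ and $\Phi_{k+1}$ have no common zero. Damping gives a solution of width two.

For a nonincreasing demand with $s_0>s_1$, take $W^\circ=1/(1-z)$. Then $d_j=s_{j-1}-s_j\ge0$ and $R^\circ\ge s_0-s_1$, so damping gives width one.

Finally, let $s=(1,1,0,\dots)$. A nonzero filter $g/(1-bz)$ gives $R=g(1+b+2\cos\theta)$, which changes sign when $|b|<1$. This demand needs width two. ∎

## C. Three Dimensions Do Not Suffice

This appendix proves parts 2 and 3 of Theorem 1, using only the necessary condition $R\ge0$.

Let $s(z)=z^L(1-z^2)^4$ with $L\ge3$. Suppose that a nonzero filter $W=P/Q$ of width three has $R\ge0$. Rescale it so that the largest coefficient of $P$ has modulus one. A real $3\times3$ matrix has a real eigenvalue, so
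$$Q=(1-bz)\,q(z),\qquad q(z)=1+a_1z+a_2z^2 .$$
Stability gives $|b|<1$, $|a_2|<1$ and $0<q(\pm1)<4$. Define
$$\sum_kv_kz^k=\frac{P(z)}{1-bz},\qquad f_j=\sum_kv_ks_{k+j}=r_j+a_1r_{j+1}+a_2r_{j+2},$$
and put $f(z)=\sum_{j\ge0}f_jz^j$. The constants implied in Steps 1–4 are absolute.

**Step 1: Three values of $f$ are small.** For $k\ge2$ we have $v_k=pb^{k-2}$ with $|p|\le3$. Hence $f_0=pb^{L-2}(1-b^2)^4$. For $\zeta=\pm1$, we use $s(\zeta)=0$ to replace a partial sum by minus its tail:
$$f(\zeta)=\sum_ls_l\zeta^l\sum_{k\le l}v_k\zeta^k=-\sum_ls_l\zeta^l\sum_{k>l}v_k\zeta^k=-\frac{\zeta p\,b^{L-1}(1-b^2)^4}{1-b\zeta}.$$
Now $(1-b^2)/(1-b\zeta)\le2$, and $|b|^{L-2}(1-b^2)^3=O(L^{-3})$ uniformly in $b$. So $f_0$, $f(1)$ and $f(-1)$ are all $O(L^{-3})$.

**Step 2: Positivity controls $R$ at $\pm1$.** Let $H(\zeta)=\sum_{j\ge0}r_j\zeta^j=(R(\zeta)+r_0)/2$. The second formula for $f_j$ gives
$$f(\zeta)=q(\zeta)H(\zeta)-a_2r_0-\zeta(a_1r_0+a_2r_1).$$
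Adding the two signs yields
$$f(1)+f(-1)=(1-a_2)r_0+\tfrac12q(1)R(1)+\tfrac12q(-1)R(-1).$$
Each term on the right is nonnegative. Thus $q(\pm1)R(\pm1)=O(L^{-3})$.

**Step 3: The filtered output has small variance.** Let $\gamma_j$ be the Fourier coefficients of $\gamma=|q|^2R$. For $j\ge0$, the $j$th coefficient of $q(1/z)R$ is $f_j$. For $j\ge2$, it follows that $\gamma_j$ is the $j$th coefficient of $qf$. Since $\gamma(1)+\gamma(-1)=2\gamma_0+4\sum_{j\ge1}\gamma_{2j}$, we obtain
$$\gamma_0=\frac12\sum_{\zeta=\pm1}q(\zeta)^2R(\zeta)-\sum_{\zeta=\pm1}q(\zeta)f(\zeta)+2f_0=O(L^{-3}).$$

**Step 4: The numerator must vanish.** Stability gives $|w_k|\le3\binom{k+2}2$, so $r_0=O(L^2)$. By Cauchy–Schwarz, for every $j\ge0$,
$$|f_j|\le\int|q|R\le\sqrt{\gamma_0r_0}=O(L^{-1/2}).$$
But $f_{L+8}=v_0$, $f_{L+7}=v_1$ and $f_{L+6}=v_2-4v_0$. The coefficients of $P$ are $v_0$, $v_1-bv_0$ and $v_2-bv_1$, so all three are $O(L^{-1/2})$. For large $L$ this contradicts the normalization, which proves part 2.

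**Step 5: Real eigenvalues fail at every width.** Fix $n$, let $s(z)=z^L(1-z^2)^n$, and let constants depend on $n$. Suppose that $R\ge0$ for a filter $P/Q$ with real eigenvalues $b_1,\dots,b_n$, normalized as above. With $\tilde P(z)=z^{n-1}P(1/z)$,
$$r_0=\frac1{2\pi i}\oint_{|z|=1}\frac{s(z)\tilde P(z)}{\prod_l(z-b_l)}\,dz .$$
This is a divided difference at real nodes. It equals $(s\tilde P)^{(n-1)}(u)/(n-1)!$ for some $u\in(-1,1)$.

By Leibniz's rule, each term of this derivative is bounded by a constant times $L^i|u|^{L-i}(1-u^2)^{n-j}$, with $i+j\le n-1$. Each is $O(1/L)$, so $|r_j|\le r_0=O(1/L)$ for all $j$.

The $n$ entries $r_{L+2n},\dots,r_{L+n+1}$ determine $w_0,\dots,w_{n-1}$ through a fixed triangular system with diagonal $\pm1$. These weights are therefore $O(1/L)$. The coefficients of $Q$ are bounded, so those of $P=QW$ are also $O(1/L)$. This contradiction proves part 3. ∎

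## D. The Exchange Rate for a Delay

Steps 1–3 prove the lower bounds of Theorem 2, and Steps 4–6 prove the upper bounds.

**Step 1: A triangle of the output covariance has low rank.** Index vectors and matrices by $0,\dots,K$. Define
$$A_{ij}=w_{K-i+j}=(W_yW_h^{K-i})(W_h^jW_x).$$
Then $\mathbb E[y_i\hat y_j]=A_{ij}$ for $i\ge j$. The matrix $A$ has rank at most $n$, and each row has norm at most $\|w\|_2$. Its nuclear norm therefore satisfies $\|A\|_*\le\sqrt{nm}\,\|w\|_2$.

We may assume that the gain of the readout is optimal, since this can only lower $E$. Then $\mathbb E[\hat y_t^2]=w_K$ and $V=w_K+E$. It follows that
$$\delta\|w\|_2^2\le w_K=\frac{\operatorname{tr}A}m\le\sqrt{\frac nm}\,\|w\|_2 .$$
Hence
$$\|A\|_*\le\frac n\delta,\qquad w_K\le\frac n{m\delta}. \tag{D.1}$$

**Step 2: A triangular matrix nearly annihilates $A$.** We construct a lower triangular $F$ with
$$F^\top F\preceq F+F^\top,\qquad \operatorname{tr}F\ge m,\qquad \sum_{i,j}F_{ij}A_{ij}\le\frac{2n}m\|A\|_* . \tag{D.2}$$
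If $A=0$, take $F=I$. Otherwise, the singular value decomposition gives
$$A=\frac{2\|A\|_*}m\,Z_1Z_2^\top,\qquad Z_1,Z_2\in\mathbb R^{m\times n},$$
where each $Z_i$ has squared Frobenius norm $m/2$. Put $Z=[Z_1\ Z_2]$. Let $B$ be the lower triangular matrix with $B+B^\top=I+ZZ^\top$, and let $F=B^{-1}$.

The diagonal of $B$ is positive and sums to $m$. By convexity, $\operatorname{tr}F=\sum_i1/B_{ii}\ge m$. Multiplying the equation for $B$ by $F^\top$ on the left and $F$ on the right gives
$$F+F^\top=F^\top F+F^\top ZZ^\top F .$$
This proves the first property in (D.2).

It also shows that $X=Z^\top FZ$ satisfies $X+X^\top\succeq X^\top X$, that is, $\|I-X\|\le1$ in operator norm. The off-diagonal block $Z_1^\top FZ_2$ therefore has norm at most one and trace at most $n$. This proves the third property.

**Step 3: The optimal output cannot be annihilated.** Let $y$ and $\hat y$ collect the outputs at times $0,\dots,K$. For a random vector $v$, write $[v]=(\mathbb E\|v\|_2^2/m)^{1/2}$, so that $[\hat y-y]=\sqrt E$. Put $a=2n/(m\sqrt\delta)$.

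Since $F$ is lower triangular, $\mathbb E[y^\top F\hat y]=\sum_{i,j}F_{ij}A_{ij}$. By (D.1) and (D.2),
$$[F\hat y]^2\le\frac2m\mathbb E[\hat y^\top F\hat y]\le a^2+2\sqrt E\,[F\hat y].$$
Thus $[F\hat y]\le a+2\sqrt E$. The first property in (D.2) gives $\|F\|\le2$, so $[Fy]\le a+4\sqrt E$.

For $0\le j\le i\le K$, we have $\mathbb E[y_jx_{i-K}]=s_{K-i+j}$. This is one if $j=i$ and zero otherwise. Hence $\mathbb E[(Fy)_i\,x_{i-K}]=F_{ii}$. The input has unit variance, so Cauchy–Schwarz gives
$$1\le\frac{\operatorname{tr}F}m\le[Fy]\le a+4\sqrt E .$$
This is (2). If $n\le\frac14m\sqrt\delta$, then $E\ge1/64$, and (D.1) gives
$$\frac EV\ge\frac1{1+64n/(m\delta)}\ge\frac1{65}\min\Big\{1,\frac{m\delta}n\Big\}.$$

**Step 4: Three dimensions solve a delay with a quadratically small floor.** Consider a delay $J\ge0$. Put $L=J+1$, $\eta=1/(10L)$, $\beta=1-\eta$ and
$$W(z)=\frac{1-(1-4\eta)z}{(1-\beta z)^3}.$$
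With $\tau=\eta z/(1-\beta z)$,
$$(1-z)^2W=(1-\tau)^2(1+3\tau)=1+\tau-5\tau^2+3\tau^3 .$$
Its coefficients are $e_0=1$ and, for $k\ge1$,
$$e_k=\eta\beta^{k-1}\Big(1-5(k-1)\frac\eta\beta+3\binom{k-1}2\frac{\eta^2}{\beta^2}\Big).$$
For $1\le k\le J$ we have $(k-1)\eta/\beta\le0.1$ and $\beta^{k-1}\ge0.9$. Hence $0.45\eta\le e_k\le\eta$.

In (A.1), $d_j=e_{L-j}$ for $1\le j\le L$, and the remaining $d_j$ vanish. The nonzero weights are each at least $0.045/L$ and sum to at most $1.1$.

Write $\asymp$ for equality up to absolute constants, and let $|\theta|\le\pi$. We use three bounds on $\Phi_j=\sin^2(j\theta/2)/\sin^2(\theta/2)$ for $j\le L$:

- Always, $\Phi_j\le\min\{L^2,\pi^2/\theta^2\}$.
- If $|\theta|\le\pi/L$, then $\Phi_j\ge4j^2/\pi^2$.
- If $|\theta|\ge\pi/L$, then $|\sin(\theta/2)|\ge1/L$, and so
$$\sum_{j=1}^L\sin^2\frac{j\theta}2=\frac{2L+1}4-\frac{\sin((L+\frac12)\theta)}{4\sin(\theta/2)}\ge\frac L4 .$$

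Together these give $R\asymp(L^{-2}+\theta^2)^{-1}$. The identity $|1-bz|^2=(1-b)^2+4b\sin^2(\theta/2)$ gives $|W|\asymp(L^{-2}+\theta^2)^{-1}$ as well.

The filter has no zero in the closed disc, so Lemma 1 applies. We postpone the normalization of the variance and scale the density to have minimum one. This yields a solution $(S_1,W_1)$ with $S_1\asymp1+L^2\theta^2$ and $|W_1|\asymp1/S_1$. For an absolute constant $c\ge1$,
$$1\le S_1\le cL^2,\qquad S_1|W_1|\le c,\qquad \int S_1|W_1|^2\ge\frac1{cL}. \tag{D.3}$$

**Step 5: Stretching time trades width for floor.** If $n\ge m$, white input already permits a solution. So let $3\le n\le m$. Put $\ell=\lfloor n/3\rfloor$ and write $K=\ell J+j$ with $0\le j<\ell$. Then $L=\lceil m/\ell\rceil\le6m/n$. Define
$$S_2(z)=S_1(z^\ell),\qquad W_2(z)=z^jW_1(z^\ell).$$
The product $S_1W_1$ is $z^J$ plus negative powers of $z$. Since $j<\ell$, the product $S_2W_2$ is $z^K$ plus negative powers. So $W_2$ solves the delay $K$ under $S_2$.

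Its denominator has degree $3\ell\le n$, and its numerator has smaller degree. The bounds (D.3) are unchanged. After normalization, the floor is at least $n^2/(36cm^2)$. This proves part 2 whenever $\Gamma\ge6\sqrt c$.

**Step 6: Clipping the spectrum gives the approximate regime.** Use the density $S=\min\{\delta S_2,1\}$ and the filter $W=W_2/\delta$. Then $\delta\le S\le1$, and
$$SW=S_2W_2-D,$$
where $|D|\le c$ and $D$ vanishes wherever $S<1$. For every real polynomial $v$,
$$\Big|\mathbb E\Big[(\hat y_t-y_t)\sum_kv_kx_{t-k}\Big]\Big|=\Big|\int D\bar v\Big|\le c\Big(\int S|v|^2\Big)^{1/2}.$$
The error $\hat y_t-y_t$ lies in the closed span of these sums, so $E\le c^2$.

Lemma 1 applied to $(S_2,W_2)$ gives $w_K=\delta^{-1}\int S_2|W_2|^2$. Since $S\le\delta S_2$, we also have $\mathbb E[\hat y_t^2]\le w_K$. Therefore
$$V\ge\frac{\mathbb E[y_t\hat y_t]^2}{\mathbb E[\hat y_t^2]}\ge w_K\ge\frac1{cL\delta},\qquad \frac EV\le6c^3\,\frac{m\delta}n .$$
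Normalizing the variance leaves $E/V$ unchanged, and it cannot lower the floor because $\int S\le1$. The zero network gives $E/V=1$. Taking $\Gamma=6c^3$ completes the proof. ∎

## E. Several Directions with One Covariance

This appendix proves Theorem 3. We discard the null set on which some demand is zero.

**Step 1: The widths of the directions add.** The off-diagonal entries of a solving filter satisfy $Cw=0$, so they vanish. Write its diagonal entries as $W_1,\dots,W_N$, and let $n_\alpha$ be the Hankel rank of $W_\alpha$. The block Hankel matrix of the network has rank $\sum_\alpha n_\alpha$, so this sum is at most $n$.

Write $W_\alpha=P_\alpha/Q_\alpha$ with $Q_\alpha(0)=1$, $\deg Q_\alpha\le n_\alpha$ and $\deg P_\alpha<n_\alpha$. Let $o_\alpha$ be the order of vanishing of $P_\alpha$ at zero. There are finitely many choices of the integers $n_\alpha$ and $o_\alpha$, and we fix one. The filters are then described by $\sum_\alpha(2n_\alpha-o_\alpha)$ real coefficients.

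**Step 2: One direction nearly determines the others.** Let $\mu$ be the shared spectral measure. Lemma 1 gives $|W_\alpha|^2d\mu=R_\alpha\,d\theta/2\pi$. Hence
$$R_\alpha|P_1Q_\alpha|^2=R_1|P_\alpha Q_1|^2 . \tag{E.1}$$
Comparing Fourier coefficients turns (E.1) into finitely many equations. They are polynomial in the filter coefficients and linear in the demands.

Fix the filters. By (E.1), the $m$ entries of $s^{(1)}$ determine every $R_\alpha$. The map $s^{(\alpha)}\mapsto r^{(\alpha)}$ in (1) is a triangular Toeplitz matrix whose kernel has dimension at most $o_\alpha$. The compatible demands therefore form a space of dimension at most $m+\sum_\alpha o_\alpha$.

**Step 3: Too few tasks are covered.** The filters and demands satisfying (E.1) form a semialgebraic set of dimension at most $2n+m$. Its projection to the space $\mathbb R^{Nm}$ of demands has measure zero whenever $2n+m<Nm$. A finite union of such projections contains every task that can be solved at a width below $(N-1)m/2$. ∎
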